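# Short-Range Hadamard Graphs Force Decay of Correlations in Two Dimensions but Not in Three

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Hadamard graph of a Gaussian vector joins two variables when their correlation and their partial correlation are both non-zero. Suppose that the variables sit on a lattice, that the correlation matrix is well conditioned, and that every edge of this graph is short. We ask whether distant variables must then be weakly dependent, and show that the answer depends on the dimension. In dimensions one and two, correlations and partial correlations both decay exponentially. It is even enough that their product does. As a consequence, the product can be estimated from logarithmically many samples. In dimension three there is no decay at all: with fixed bounds on edge length and condition number, variables arbitrarily far apart can have correlation 1/2.**

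***Index Terms*—Hadamard graph, marginal independence, conditional independence, decay of correlations, band matrices, structure learning**

## I. Introduction

In brain imaging and spatial statistics each variable has a position, and one wants to know how far dependence reaches. For Gaussian data, marginal dependence is recorded by the correlation matrix $R=(r_{ij})$. Dependence given all remaining variables is recorded by the partial correlation matrix $\Gamma=(\gamma_{ij})$.

Ashurbekova, Achard and Forbes [1] combine the two in the entrywise product $\mathcal H=R\circ\Gamma=(h_{ij})$. Its non-zero off-diagonal entries are the edges of their *Hadamard graph*. They prove that approximate sparsity of the two factors passes to the product. On fMRI data, they compare the graphs of $R$, $\Gamma$ and $\mathcal H$ by the lengths of their edges.

This suggests a question in the opposite direction. Assume that the spectrum of $R$ is bounded above and below, and that

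$$|i-j|>\ell\quad\Longrightarrow\quad r_{ij}=0\ \text{ or }\ \gamma_{ij}=0. \tag{1}$$

Each distant pair is independent in at least one sense, and the sense may change arbitrarily from pair to pair. *Must distant variables be nearly independent in both senses, or can a short-range Hadamard graph hide a strong long-range connection?*

For variables indexed by $\mathbb Z^d$ we settle this in every dimension. When $d\le2$, both factors decay exponentially, uniformly in the number of variables (Theorem 1). When $d\ge3$, neither factor needs to decay (Theorem 2).

Section II reviews related results. Section III defines the model and proves an energy inequality. Section IV treats the plane and its consequence for estimation. Section V shows how to remove edges from a Hadamard graph, and Section VI uses this to build the three-dimensional example.

## II. Prior work

Demko, Moss and Smith [5] proved that a well-conditioned band matrix has an exponentially decaying inverse. Jaffard [7] extended this to exponentially decaying matrices. Such results hold in every dimension, but they require one of the two factors to be short-range already. For correlation matrices in $d\le2$, Theorem 1 obtains exponential decay from a hypothesis on the product alone. Theorem 2 shows that this extension is false for $d\ge3$.

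The closest work on zeros shared between a matrix and its inverse is that of Boege, Kahle, Kretschmer and Röttger [3]. Their Theorem 3.23 says, in the present language, that different connected components of the Hadamard graph are independent. It gives no bound inside a component. In [9], a covariance matrix and its inverse are both assumed to be sparse. We know of no earlier decay theorem or counterexample under (1).

Several tools below are borrowed. Proposition 1 is a quantitative form of Fiedler's inequality $R\circ R^{-1}\succeq I$ [6]. Logarithmic cutoffs are standard for planar spin systems [10]. The Neumann series in Lemma 1 follows the idea of [5]. Lemma 2 uses the resistance criterion for a Laplacian with one negative weight [13], and the routing in Section VI is in the style of Kolmogorov and Barzdin [8]. The dichotomy itself is analogous to one for smooth uniformly convex variational problems, whose minimizers are regular in the plane [11] but can be singular in three dimensions [12].

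## III. Short-range Hadamard graphs

Let $V\subset\mathbb Z^d$ have $p$ elements, and write $|z|=\max_k|z_k|$. For a matrix $M$, let $\|M\|$, $\|M\|_F$ and $|M|_\infty$ be its operator norm, Frobenius norm and largest absolute entry. The Frobenius inner product is $\langle\cdot,\cdot\rangle$.

For a positive definite correlation matrix $R$ indexed by $V$, put $\Theta=R^{-1}=(\theta_{ij})$. Then $\gamma_{ij}=-\theta_{ij}/\sqrt{\theta_{ii}\theta_{jj}}$ for $i\ne j$, and $\gamma_{ii}=1$. For $\kappa,\ell\ge1$, consider the class

$$\mathcal D_d(\kappa,\ell)=\big\{R:\ \kappa^{-1}I\preceq R\preceq\kappa I,\ \ |h_{ij}|\le e^{1-|i-j|/\ell}\ \ \forall i,j\big\},$$

where $V$ is arbitrary. The condition on $\mathcal H$ is weaker than (1). In this class $1\le\theta_{ii}\le\kappa$, so

$$|\gamma_{ij}|\le|\theta_{ij}|\le\kappa|\gamma_{ij}|,\qquad |r_{ij}\theta_{ij}|\le\kappa e^{1-|i-j|/\ell}. \tag{2}$$

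In Sections III and IV, constants denoted by $C$ depend only on $d,\kappa,\ell$.

For $\phi:\mathbb Z^d\to\mathbb R$, let $\mathcal E(\phi)$ be the sum of $(\phi(x)-\phi(y))^2$ over nearest-neighbour pairs. Let $[\phi,M]_{ij}=(\phi(i)-\phi(j))M_{ij}$ be the commutator of $\operatorname{diag}(\phi)$ with $M$.

**Proposition 1.** *If $R\in\mathcal D_d(\kappa,\ell)$, then for every $\phi$,*
$$\|[\phi,R]\|_F+\|[\phi,\Theta]\|_F\le C\,\mathcal E(\phi)^{1/2}.$$

*Proof.* Join $0$ to $z$ by at most $d|z|$ lattice steps. The triangle inequality gives $\sum_x(\phi(x+z)-\phi(x))^2\le d^2|z|^2\mathcal E(\phi)$. By (2), for every $t\ge0$,

$$\sum_{|i-j|\ge t}|r_{ij}\theta_{ij}|\,(\phi(i)-\phi(j))^2\le Ce^{-t/(2\ell)}\mathcal E(\phi). \tag{3}$$

Let $A=[\phi,R]$ and $A'=[\phi,\Theta]$. Then $A'=-\Theta A\Theta$, and therefore

$$\kappa^{-2}\|A\|_F^2\le\langle A,\Theta A\Theta\rangle=-\sum_{i,j}r_{ij}\theta_{ij}(\phi(i)-\phi(j))^2 .$$

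Apply (3) with $t=0$, and use $\|A'\|_F\le\kappa^2\|A\|_F$. ☐

## IV. Decay and estimation in the plane

Since $\mathbb Z\subset\mathbb Z^2$, we take $d=2$ and fix $R\in\mathcal D_2(\kappa,\ell)$. Let $L\ge8\ell$ be a power of two, and set $\epsilon_L=(\log L)^{-1/2}$. The squares $Q_u=Lu+\{0,\dots,L-1\}^2$, $u\in\mathbb Z^2$, cut every matrix into blocks $M_{uv}$. A block is *far* if $|u-v|\ge2$.

We first show that each far block is small. This is the only step that needs $d\le2$.

**Proposition 2.** *Every far block satisfies $\|R_{uv}\|_F+\|\Theta_{uv}\|_F\le C\epsilon_L$.*

*Proof.* Let $\eta(z)=0$ for $|z|\le\sqrt L$, and $\eta(z)=\min(1,\,2\log|z|/\log L-1)$ otherwise. There are $O(k)$ lattice edges between radii $k$ and $k+1$, so

$$\mathcal E(\eta)\le C\sum_{1\le k\le L}\frac1{k\log^2L}\le C\epsilon_L^2 .$$

Put $E_{ij}=\eta(i-j)$. Column $j$ of $E\circ(\Theta M)-\Theta(E\circ M)$ is obtained by applying $[\eta(\cdot-j),\Theta]$ to column $j$ of $M$. Proposition 1 thus gives

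$$\|E\circ(\Theta M)-\Theta(E\circ M)\|_F\le C\epsilon_L\|M\|_F. \tag{4}$$

By transposition, the same holds for multiplication by $\Theta$ on the right.

Now take $\phi=(1-\operatorname{dist}(\cdot,Q_u)/L)_+$. This function is $1/L$-Lipschitz and is supported on $O(L^2)$ sites, so $\mathcal E(\phi)\le C$. With $A=[\phi,R]$ and $A'=[\phi,\Theta]=-\Theta A\Theta$, we have $\|A\|_F\le C$. Two applications of (4) yield

$$\|E\circ A'+\Theta(E\circ A)\Theta\|_F\le C\epsilon_L. \tag{5}$$

By (3) with $t=\sqrt L$, we also have $|\langle E\circ A,E\circ A'\rangle|\le C\epsilon_L^2$. Taking the inner product of the matrix in (5) with $E\circ A$ gives

$$\kappa^{-2}\|E\circ A\|_F^2\le C\epsilon_L\|E\circ A\|_F+C\epsilon_L^2 .$$

Hence $\|E\circ A\|_F\le C\epsilon_L$, and (5) gives the same bound for $E\circ A'$. If $|u-v|\ge2$, the $(u,v)$ blocks of these two matrices are exactly $R_{uv}$ and $\Theta_{uv}$. ☐

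To pass from smallness to decay, define for $0\le\mu\le1$

$$\|M\|_\mu=\sum_{z\in\mathbb Z^2}e^{\mu|z|}\max_u\|M_{u,u+z}\|_F .$$

This norm is submultiplicative, is invariant under transposition, and dominates $\|M\|$. It does not increase when entries are replaced by zero. Write $R=R_0+Y$ and $\Theta=\Theta_0+X$, where $Y$ and $X$ consist of the far blocks, and put

$$G_L(\mu)=\|X\|_\mu+\|Y\|_\mu .$$

**Lemma 1.** *There are $\mu_0\in(0,1]$ and $g_0,C_1>0$, depending only on $\kappa$ and $\ell$, such that for $0\le\mu\le\mu_0$,*
$$G_L(\mu)\le g_0\quad\Longrightarrow\quad G_L(\mu)\le C_1\epsilon_L .$$

*Proof.* Write $G=G_L(\mu)$ and assume $G\le1/(2\kappa)$. Then the spectrum of $\Theta_0$ lies in $[1/(2\kappa),2\kappa]$. Multiplication by $R_0$ or $\Theta_0$, on either side, increases $\|\cdot\|_\mu$ by a factor of at most $9e\kappa$.

From $R\Theta=I$ we obtain

$$\Delta:=I-R_0\Theta_0=R_0X+Y\Theta_0+YX .$$

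The first expression shows that $\Delta_{uv}=0$ for $|u-v|>2$. The second, together with Proposition 2, then gives $\|\Delta\|_\mu\le C\epsilon_L+G^2$. Multiply on the left by $\Theta_0$ and use $\Theta_0R_0=I-\Delta^T$:

$$X+\Theta_0Y\Theta_0=F:=\Theta_0\Delta-\Theta_0YX+\Delta^TX,\qquad\|F\|_\mu\le C(\epsilon_L+G^2). \tag{6}$$

Let $P$ be the projection that keeps the entries $(i,j)$ with $|Y_{ij}|>|X_{ij}|$ and sets the others to zero. The matrices $PX$ and $Y-PY$ are supported on far blocks, and their entries are at most $|r_{ij}\theta_{ij}|^{1/2}$ in absolute value. A far block $(u,u+z)$ has at most $L^4$ entries, all with $|i-j|\ge L|z|/2$. By (2) and $L\ge8\ell$,

$$\|PX\|_\mu+\|Y-PY\|_\mu\le CL^2\sum_{|z|\ge2}e^{|z|-L|z|/(4\ell)}\le C\epsilon_L .$$

Applying $P$ to (6), we find that $Z=PY$ satisfies

$$P(\Theta_0Z\Theta_0)=F',\qquad\|F'\|_\mu\le C(\epsilon_L+G^2).$$

On the range of $P$, the map $\mathcal T(M)=M-(2\kappa)^{-2}P(\Theta_0M\Theta_0)$ is self-adjoint for $\langle\cdot,\cdot\rangle$. Its spectrum lies in $[0,\alpha]$, where $\alpha=1-(2\kappa)^{-4}$. Hence $Z=(2\kappa)^{-2}\sum_{k\ge0}\mathcal T^kF'$.

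Block $(u,v)$ of $\mathcal T^kF'$ depends only on the blocks $F'_{u'v'}$ with $|u-u'|\le k$ and $|v-v'|\le k$. Its Frobenius norm is therefore at most $\alpha^k$ times the sum of their Frobenius norms. It follows that

$$\|\mathcal T^kF'\|_\mu\le\alpha^k(2k+1)^4e^{2\mu k}\|F'\|_\mu .$$

Choose $\mu_0$ with $\alpha e^{2\mu_0}<1$. Summing over $k$ bounds $\|Z\|_\mu$, and hence $\|Y\|_\mu$, by $C(\epsilon_L+G^2)$. Equation (6) gives the same bound for $\|X\|_\mu$. Thus $G\le C(\epsilon_L+G^2)$, and the quadratic term can be absorbed when $g_0$ is small enough. ☐

**Theorem 1.** *Let $d\le2$. For all $\kappa,\ell\ge1$ there is $\xi=\xi(\kappa,\ell)$ such that every $R\in\mathcal D_d(\kappa,\ell)$ satisfies*
$$\max(|r_{ij}|,|\gamma_{ij}|)\le e^{1-|i-j|/\xi}\qquad\text{for all }i,j.$$

*Proof.* A block at scale $L$ with offset $z$ lies in a block at scale $2L$ whose offset $z'$ satisfies $|2z'-z|\le1$. That block is far if $|z|\ge4$, and each $z'$ arises from at most nine values of $z$. Using Proposition 2 for $|z|\in\{2,3\}$, we get

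$$G_L(0)\le C_2\epsilon_L+9G_{2L}(0). \tag{7}$$

Fix a power of two $L_0\ge8\ell$ with $(C_2+9C_1)\epsilon_{L_0}<g_0$.

Since $V$ is finite, $G_L(0)=0$ for all large $L$. Suppose that $L\ge L_0$ and $G_{2L}(0)\le C_1\epsilon_{2L}$. Then (7) gives $G_L(0)<g_0$, and Lemma 1 improves this to $G_L(0)\le C_1\epsilon_L$. By downward induction, $G_{L_0}(0)\le C_1\epsilon_{L_0}$.

The function $G_{L_0}$ is continuous on $[0,\mu_0]$. By Lemma 1 it takes no value in $(C_1\epsilon_{L_0},g_0]$. Hence $G_{L_0}(\mu_0)\le g_0\le1$.

If $|i-j|\ge2L_0$, the pair $(i,j)$ lies in a far block with offset $|z|\ge|i-j|/L_0-1$. Therefore $|r_{ij}|,|\theta_{ij}|\le e^{1-\mu_0|i-j|/L_0}$. By (2), the theorem holds with $\xi=2L_0/\mu_0$, the bound being trivial for closer pairs. ☐

In particular, $\sum_j|r_{ij}|^q$ and $\sum_j|\gamma_{ij}|^q$ are bounded independently of $p$ for every $q>0$. So the approximate sparsity of both factors, which is a hypothesis in [1], is automatic here. This allows estimation when $p$ is much larger than the sample size. Let $T_\lambda$ denote entrywise soft-thresholding.

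**Corollary 1.** *Let $d\le2$, $p\ge2$ and $R\in\mathcal D_d(\kappa,\ell)$. From $n\ge C\log p$ independent Gaussian observations, without knowing the positions, one can compute by linear programming a matrix $\widehat{\mathcal H}$ with the following property. For $\lambda=C\sqrt{\log p/n}\le1$, with probability at least $1-1/p$,*
$$|\widehat{\mathcal H}-\mathcal H|_\infty\le\lambda,\qquad\|T_\lambda(\widehat{\mathcal H})-\mathcal H\|\le C\lambda\log^d(e/\lambda).$$

*Proof.* We follow [4] and [2]. By Theorem 1, the columns of $\Theta$ have $\ell_1$ norm at most a constant $K$. By the usual Gaussian tail and union bounds, the sample correlation matrix satisfies $|\widehat R-R|_\infty\le\delta=C\sqrt{\log p/n}$ with the stated probability.

Let $\widehat\theta_j$ minimize $\|x\|_1$ subject to $|\widehat Rx-e_j|_\infty\le K\delta$. The true column is feasible, so $\|\widehat\theta_j\|_1\le K$. Hence $|R\widehat\theta_j-e_j|_\infty\le2K\delta$ and $|\widehat\theta_j-\Theta e_j|_\infty\le2K^2\delta$.

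Normalize these columns to obtain $\widehat\Gamma$, and set $\widehat{\mathcal H}=\widehat R\circ\widehat\Gamma$. The first bound follows because $1\le\theta_{jj}\le\kappa$. After thresholding, entry $(i,j)$ has error at most $\min(|h_{ij}|,2\lambda)$. All row and column sums of these bounds are at most $C\lambda\log^d(e/\lambda)$. ☐

## V. Removal of edges from a Hadamard graph

The counterexample rests on a cancellation. Take two independent Gaussian vectors, each with a marked pair of variables. Suppose that the pairs have equal correlations and opposite precision entries. After corresponding variables are replaced by their normalized sums and differences, the two dependences occupy different entries, and no Hadamard edge joins the two ends. We will make the second vector out of shorter edges, and then repeat.

### A. Bridges

The *$(T,N)$-bridge* is the following graph. Two *hubs* $a,a'$ are joined by $N$ internally disjoint paths of $T$ edges each. Two *terminals* $t,t'$ are attached by the edges $ta$ and $t'a'$.

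**Lemma 2.** *Let $T\ge4$ and $N\ge1000T$. There is $b=b(T,N)\ge2$ with the following property. For all $\beta\ge b$, $|\sigma|\le3/4$ and $|\theta|\le\beta$, there is a correlation matrix $B$ on the vertices of the bridge, with spectrum in $[1/(b\beta),b]$, such that:*

1. *$B_{tt'}=\sigma$ and $(B^{-1})_{tt'}=-\theta$;*
2. *on each path edge $e$, $|B_e|\le3/4$ and $|(B^{-1})_e|\le\beta$;*
3. *on each terminal edge $e$, $|B_e|\le1/2$ and $|(B^{-1})_e|\le5\beta$;*
4. *all other off-diagonal entries of $B$ vanish.*

*Proof.* Give weight $1+\sigma$ to the terminal edges, $20/N$ to the first and last edge of each path, and $1/50$ to the other path edges. The effective resistance between the terminals is then

$$\omega=\frac2{1+\sigma}+\frac1{10}+\frac{50(T-2)}N,\qquad\text{so}\qquad\sigma\omega\le\frac67+\frac9{80}<1 .$$

Add the pair $tt'$ with weight $-\sigma$, and let $\Lambda$ be the resulting Laplacian. For any vector $x$, the quantity $(x_t-x_{t'})^2$ is at most $\omega$ times the Dirichlet energy of $x$ on the bridge. Hence $\Lambda\succeq0$, and its kernel consists of the constants.

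The diagonal $D$ of $\Lambda$ equals $1$ at the terminals and $21+\sigma$ at the hubs. It equals $1/50+20/N$ at path vertices next to a hub, and $1/25$ at the other path vertices. So $A_\sigma=D^{-1/2}\Lambda D^{-1/2}$ has unit diagonal and satisfies all the conditions imposed on the entries of $B$. Its kernel is spanned by $f=D^{1/2}\mathbf 1$. The product of the values of $f$ at the two ends of a pair is:

- equal to $1$ for $tt'$;
- less than $5$ for a terminal edge;
- at most $\sqrt{22/25}<1$ for a path edge.

Let $J$ change the sign of coordinate $t'$, and set

$$B(\sigma,\tau)=(1-\tau)A_\sigma+\tau JA_{-\sigma}J,\qquad0\le\tau\le1 .$$

The conditions on the entries of $B$ still hold. The two kernels are different, so $B(\sigma,\tau)\succ0$ for $0<\tau<1$.

The adjugate $W$ of $B(\sigma,\tau)$ is continuous in $(\sigma,\tau)$. At $\tau=0$ and $\tau=1$ it is a positive multiple of the outer product of the kernel vector with itself. Thus $W_{tt'}$ is positive at $\tau=0$ and negative at $\tau=1$. Consequently $(B^{-1})_{tt'}=W_{tt'}/\det B$ runs from $+\infty$ to $-\infty$, and we choose $\tau$ so that it equals $-\theta$.

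By compactness, there are $\delta>0$ and $b$, independent of $\sigma$, with two properties. If $\min(\tau,1-\tau)\le\delta$, then $\|W\|\le b|W_{tt'}|$, and the ratio $|W_e/W_{tt'}|$ is at most $1$ on path edges and at most $5$ on terminal edges. Otherwise $\|B^{-1}\|\le b$. In both cases the required bounds on $B^{-1}$ follow. Finally, enlarge $b$ to at least the number of vertices, so that $\|B\|\le b$. ☐

### B. Networks

Let $\rho$ be a positive integer, to be fixed in Section VI. Put $N_0=5000$ and $N=6000\rho$, and let $m$ be a power of two with $2N\le m<4N$. The *allowed* bridges are those with parameters $(5,N_0)$ or $(T,N)$, $4\le T\le6\rho$. Let $\beta$ be the largest of their constants $b$, and let $\kappa=\beta^2$.

A *network* consists of a correlation matrix $R$ with spectrum in $[1/\kappa,\kappa]$, a partition of its variables into *nodes*, and a family of *links*, subject to three rules.

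- Each node has at most $m$ variables, and $R$ restricted to a node is the identity.
- A link has two non-empty *sides* $U,U'$, contained in two different nodes. For some unit vectors $u,u'$,
$$R_{UU'}=\sigma uu'^T,\qquad\Theta_{UU'}=\theta uu'^T,\qquad|\sigma|\le3/4,\quad|\theta|\le\beta .$$
The link *covers* the pairs $\{i,j\}$ with $i\in U$ and $j\in U'$.
- Every Hadamard edge is covered, and no pair is covered twice. Every variable belongs to at least one link and to fewer than $m$ links.

Let $o_0,\dots,o_{m-1}$ be the columns of the normalized Sylvester matrix of order $m$. They are orthonormal, and their entries are $\pm m^{-1/2}$.

**Lemma 3.** *Let $\mathcal A$ be a set of links of a network, and assign an allowed bridge to each. Call a variable touched if it belongs to a link of $\mathcal A$. Assume that each side of every other link is a singleton or has no touched variable. Then there is a network obtained as follows.*

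1. *Each touched variable is replaced by a node of $m$ variables, its twins.*
2. *Each link outside $\mathcal A$ remains, a touched side being replaced by its twins.*
3. *Each link in $\mathcal A$ is removed. In its place come one node for each hub, one singleton node for each interior path vertex, and one link for each path edge. A hub node has as many variables as the corresponding side. For each variable of that side, 64 links join its twins to the hub node.*

*Proof.* For a link of $\mathcal A$, take the matrix $B$ of Lemma 2 with the same $\sigma,\theta$. Replace $t,a$ by families of coordinates $(t_i)_{i\in U}$, $(a_i)_{i\in U}$, and do likewise on the side $U'$.

Identify the old coordinates $t,a$ with the unit vectors $\sum u_it_i$, $\sum u_ia_i$, and similarly for $t',a'$. Let $\widetilde B$ equal $B$ on the span of these four vectors and the path vertices. On the remaining subspace $\mathbb R^2\otimes u^\perp$, let it equal

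$$\begin{pmatrix}1&c\\c&1\end{pmatrix}\otimes I,\qquad c=B_{ta},$$

and similarly on $\mathbb R^2\otimes u'^\perp$. Then $\widetilde B$ has spectrum in $[1/\kappa,\kappa]$. It is the identity on each of the four families, and its $(t,a)$ block is $cI$. The $(t,t')$ blocks of $\widetilde B$ and $\widetilde B^{-1}$ are $\sigma uu'^T$ and $-\theta uu'^T$. Moreover,

$$|(\widetilde B^{-1})_{t_ia_i}|=\Big|u_i^2(B^{-1})_{ta}-\frac{(1-u_i^2)c}{1-c^2}\Big|\le5\beta. \tag{8}$$

Form the direct sum of $R$ and all these matrices $\widetilde B$. For each touched variable $i$, list $m$ coordinates: first $i$ itself, then its terminal copy for each link of $\mathcal A$ containing it, then new independent standard variables. Apply the orthogonal matrix $(o_0,\dots,o_{m-1})$ to this list. The resulting coordinates are the twins of $i$.

Call the new matrix $R'$ and its inverse $\Theta'$. The spectrum is still in $[1/\kappa,\kappa]$. We examine all pairs of variables.

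*Pairs coming from one old node.* All the coordinates involved were uncorrelated with unit variance before mixing. So $R'$ is the identity there.

*Pairs coming from $\{i,j\}$ covered by a link of $\mathcal A$.* Exactly one bridge has terminal copies of both $i$ and $j$. Hence, for some $k,l\ge1$, the blocks of $R'$ and $\Theta'$ between their twins are

$$r_{ij}(o_0o_0^T+o_ko_l^T)\qquad\text{and}\qquad\theta_{ij}(o_0o_0^T-o_ko_l^T). \tag{9}$$

Every entry of $o_0o_0^T$ and of $o_ko_l^T$ has square $m^{-2}$. The entrywise product of the blocks in (9) is therefore zero.

*Pairs coming from any other old pair $\{i,j\}$.* No bridge has copies of both variables. The blocks are

$$r_{ij}\,o_0o_0^T\qquad\text{and}\qquad\theta_{ij}\,o_0o_0^T, \tag{10}$$

with $o_0$ replaced by the scalar $1$ for an untouched variable. Thus non-edges remain non-edges, and links outside $\mathcal A$ keep their parameters.

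*Pairs involving a hub or path variable.* Here the off-diagonal entries of $R'$ vanish, except along path edges and between $a_i$ and the twins of $i$ (and likewise on the side $U'$). Each path edge is a link by Lemma 2, a hub side being the whole hub node with vector $u$ or $u'$. The blocks between the twins of $i$ and $a_i$ are $c\,o_k$ and $(\widetilde B^{-1})_{t_ia_i}o_k$. Split the twins into 64 equal parts. Each part forms a link with $\{a_i\}$, and by (8) its parameters are at most $1/16$ and $5\beta/8$ in absolute value.

Finally, a twin belongs to as many links as its original did. A hub variable belongs to at most $N+64<m$ links, and a path variable to two. All three rules hold. ☐

The lemma can be iterated indefinitely with the same $\kappa$, since it combines the matrices only through direct sums and orthogonal changes of coordinates.

## VI. Long-range correlation in three dimensions

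Dilating the lattice by $\rho$ multiplies the available room by $\rho^3$. Removing one link creates only $O(\rho^2)$ new ones. This gap makes the construction possible.

**Theorem 2.** *There are absolute constants $\kappa,\ell$ with the following property. For every $D$ there are a finite set $V\subset\mathbb Z^3$ and a correlation matrix $R$ on $V$, with spectrum in $[1/\kappa,\kappa]$, whose Hadamard graph has no edge longer than $\ell$, and yet*
$$r_{ij}=\tfrac12,\qquad\gamma_{ij'}\ge\tfrac2{3\kappa}$$
*for some $i,j,j'\in V$ with $|i-j|,|i-j'|\ge D$. The same holds in $\mathbb Z^d$ for every $d\ge3$.*

*Proof.* It suffices to treat $d=3$. Fix an integer $S\ge1$. In this proof, constants denoted by $C$ depend on neither $\rho$ nor $S$.

*Step 1: links at $S+1$ levels.* Start with a left variable and a right variable of correlation $1/2$, so that $\theta_{12}=-2/3$. They form a network with one link, which we call *open*.

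For $k=0,\dots,S-1$, remove all open links by Lemma 3, using $(5,N_0)$-bridges. On each new path $a,y_1,y_2,y_3,y_4,a'$, written from left to right, declare $y_2y_3$ open. Give *level* $k+1$ to $y_1y_2$ and $y_3y_4$, and level $k$ to all other new links. The nodes $a,y_1,y_2$ are left, the nodes $y_3,y_4,a'$ are right, and twins inherit the label of their original. Lemma 3 applies in every round, since all sides containing an endpoint of an open link are singletons. After the last round, give level $S$ to the open links.

The network now has the following properties.

- There are at most $CN_0^s$ links of level $s$.
- Only links of level $S$ join left to right.
- The only nodes meeting two levels are the singletons $y_1,y_4$. Exactly $2N_0^s$ of them meet levels $s-1$ and $s$.

Call the twin nodes of the two initial variables the *poles*. The poles and their hubs meet only level $0$. Place all left nodes at the site $0$ and all right nodes at $e_1$. For now, many nodes may share a site.

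*Step 2: dilation.* For $s=S,\dots,1$ we remove all links of level $s$ and give level $s-1$ to the new links. At stage $s$, call a node *pinned* if it meets a link of level below $s$. The pinned nodes that also meet level $s$ are the $2N_0^s$ singletons above, which no earlier stage has touched. So Lemma 3 applies.

A link has one *end* at each of its two nodes. With $K_s=K_0N_0^s$, we maintain two conditions before stage $s$, and with $s=0$ after the last stage.

- (a) Links of level $s$ join equal or nearest-neighbour sites. Each site carries at most $K_s$ of their ends.
- (b) Pinned left nodes are at $0$, and pinned right nodes are at $\rho^{S-s}e_1$.

Both hold for $s=S$ if $K_0$ is large enough. Assume that they hold for some $s\ge1$.

*Moving the nodes.* Each site $x$ has $\rho^2$ *stations* $\rho x+(k_1,k_2,0)$, with $0\le k_1,k_2<\rho$. Move its unpinned nodes, one at a time, to the station that has so far received the fewest ends. Then move its pinned nodes to $\rho x$. A node carries at most $m^2$ ends, so each station receives at most

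$$\nu=K_s/\rho^2+m^2+2N_0^s$$

ends of level $s$.

*Routing the links.* Consider a link of level $s$ whose nodes moved from sites $x,x'$ to stations $v,v'$, ordered so that $v_3\le v'_3$. Given a height $z\in[v_3,v_3+\rho)$, route it along the four axis-parallel segments

$$v\to(v_1,v_2,z)\to(v'_1,v_2,z)\to(v'_1,v'_2,z)\to v' .$$

The route has length at most $6\rho$. It stays in the union of the cubes $\rho x+[0,\rho)^3$ and $\rho x'+[0,\rho)^3$.

Call $(x,v_2)$ the *row* of the link and $(x',v'_1)$ its *column*. At most $\rho\nu$ links share a row, and at most $\rho\nu$ share a column. Process the links in turn. For each, choose the residue $z\bmod\rho$ least used by earlier links with the same row or column. At most $2\nu$ of those links use it. In the end, at most $2\nu+1$ links share a row and a residue, and likewise for columns.

Fix a lattice point $w$. If the second segment of a link contains $w$, then $v_2=w_2$, $z=w_3$, and $x$ is within distance one of $\lfloor w/\rho\rfloor$. This leaves one residue and boundedly many rows. The same argument with columns applies to third segments. A vertical segment through $w$ ends at one of at most two stations. Hence $w$ lies on at most $C\nu$ segments.

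*Inserting the bridges.* For each link use the $(T,N)$-bridge, where $T$ is the larger of $4$ and the length of its route. Lay all $N$ paths along the route, with the hubs at $v,v'$ and any surplus vertices at $v'$. Put twins at the station of their original node. All new links join equal or nearest-neighbour sites. The old links of level $s-1$ join nodes at a common site, by (b).

A removed link contributes at most $CN$ new ends to each point of its route, and at most $128m$ further ends for each of its own ends, at the corresponding station. There are at most $CN_0^s$ old links of level $s-1$. Since $N,m\le24000\rho$, the number of ends of level $s-1$ at any site is at most

$$C_3\rho\nu=\frac{C_3K_s}\rho+C_3\rho\,(m^2+2N_0^s), \tag{11}$$

where $C_3$ is an absolute constant. Now fix $\rho\ge2C_3N_0$, which also fixes $m$ and $\kappa$. Then take $K_0\ge2C_3\rho(m^2+2N_0)$. Each term on the right of (11) is at most $K_{s-1}/2$. Conditions (a) and (b) therefore hold for $s-1$.

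*Step 3: the poles.* At the end all links have level $0$. So all Hadamard edges join equal or nearest-neighbour sites, and each site holds at most $K_0m$ variables. The poles are at $0$ and $\rho^Se_1$.

The poles and their hubs have not been touched since their creation. Each pole is therefore correlated only with the other pole and with its own hub, which is at the same site. By (9), the blocks of $R$ and $\Theta$ between the poles are

$$\tfrac12(o_0o_0^T+o_1o_1^T)\qquad\text{and}\qquad-\tfrac23(o_0o_0^T-o_1o_1^T).$$

Apply to each pole an orthogonal map of $\mathbb R^m$ sending $o_0,o_1$ to $(e_1+e_2)/\sqrt2$, $(e_1-e_2)/\sqrt2$. This preserves the spectrum and the unit diagonal. The two blocks become

$$\tfrac12(e_1e_1^T+e_2e_2^T)\qquad\text{and}\qquad-\tfrac23(e_1e_2^T+e_2e_1^T).$$

Their supports are disjoint, so no Hadamard edge between different sites is created. Let $i$ be the first variable of the left pole, and $j,j'$ the first two of the right pole. Then $r_{ij}=1/2$ and $\theta_{ij'}=-2/3$, so $\gamma_{ij'}\ge2/(3\kappa)$.

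Finally, choose an integer $g$ with $g^3\ge K_0m$. Move the variables of each site $x$ to distinct points of $gx+\{0,\dots,g-1\}^3$. All Hadamard edges now have length at most $\ell=2g$, while the poles are at distance at least $\rho^S$. Neither $\kappa$ nor $\ell$ depends on $S$, which is arbitrary. ☐

**Remark 1.** *The approximate sparsity found in Section IV also fails here. The last open links have $\sigma=-1/2$. Applying (9) once and (10) another $S-1$ times produces a row of $R$ with $m^{S-1}$ entries of absolute value $m^{-S}$. Thus $\max_i\sum_j|r_{ij}|^q$ is unbounded as $S\to\infty$ for every $0\le q<1$, although the Hadamard graph has bounded degree.*

## VII. Conclusion

For well-conditioned Gaussian vectors on a line or in a plane, exponential decay of any one of $R$, $\Gamma$ and $R\circ\Gamma$ implies exponential decay of all three. In three or more dimensions, a Hadamard graph with only short edges can hide correlations and partial correlations of fixed size at any distance.

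The constants in both theorems are large and have not been optimized. We do not know the true growth of $\xi(\kappa,\ell)$ in the plane, or how small $\kappa$ can be in Theorem 2.
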